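# Removing the State-Dependent Rotation in State-Varying Factor Models: Identification by a Timing Restriction and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When factor loadings are unknown functions of an observed state, kernel principal components recover the factors only up to a rotation that changes with the state. A change in exposures then cannot be told apart from a change in factor volatility. This paper removes the state-dependent rotation under a timing restriction: the state is Markov and may shift the factors and their volatility, but its current value does not interact with their past in the conditional mean. If all factors are predictable, only a constant rotation remains exactly when no nontrivial event about the state can be foreseen with certainty one period ahead. We construct a closed-form estimator for a scalar stationary state with a regular but unknown transition law and step size $\delta$, loadings of smoothness $\beta\ge1$, and a relevant lagged instrument. If $T\delta^2\ge(\log T)^8$, it recovers the loadings on a compact interval, up to one rotation, at the rate $T^{-\beta/(2\beta+1)}+(T\delta^2)^{-1/2}$. Under weak dependence it recovers the factors at this rate plus $N^{-1/2}$. Both rates are minimax optimal. No estimator of the loadings is uniformly consistent if $T\delta^2$ stays bounded or if the state is calendar time.

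## 1 Introduction

Estimated factors are useful because they can be treated as data. With constant loadings, principal component analysis (PCA) recovers the factors up to one invertible matrix (Bai, 2003). That matrix is the same at every date, so it does not affect forecasts or comparisons of factor volatility between booms and recessions.

This property is lost once the loadings vary. Pelger and Xiong (2022) let the loadings be unknown functions of an observed state $S_t$ and estimate them by kernel PCA. They point out that the factors are then identified only up to a matrix $H(S_t)$, and they ask how a factor can be distinguished from a state. Their answer is a normalization that makes the second moment of the factors equal in all states. The resulting estimates describe the loading space in each state. They cannot show whether exposures rise in a crisis or the factors become more volatile, because the normalization assigns every such change to the loadings. Nor do they recover the dynamics of the factors, or the effect that today's factors would have had in another state.

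This paper shows that unexpected moves of the state can answer these questions. Suppose that yesterday's information predicts a high factor and that the state then moves unexpectedly. If the move raises the volatility of the factor shock, the predictable part of the panel is unchanged. If it raises the loadings, the predictable part is amplified. We impose only the restriction on the conditional mean that makes this comparison valid. The factors may have nonlinear dynamics that depend on past states, arbitrary state-dependent volatility, and shocks that are correlated with those of the state.

We obtain three results. First, suppose the state is Markov, the timing restriction holds and the factors are predictable. Then the rotation must be constant if and only if no nontrivial event about the state is perfectly foreseeable one period ahead. Recurrence is therefore not sufficient. A seasonal state recurs but identifies nothing about the rotation.

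Second, consider a scalar stationary state that moves by about $\delta$ per period, and loadings with $\beta\ge1$ derivatives. Under the regularity and instrument conditions of Section 4, and for $T\delta^2\ge(\log T)^8$, we estimate the loading function on a compact interval up to a single rotation with error of order
$$\rho=T^{-\beta/(2\beta+1)}+(T\delta^2)^{-1/2}.$$
The factors at the corresponding dates have error of order $\rho+N^{-1/2}$. The first term in $\rho$ is the optimal rate of nonparametric regression (Stone, 1982). Hence, for a state of fixed persistence, the loadings are estimated at the same rate as if the factors were observed.

Third, no estimator improves on any of these terms, even for Gaussian autoregressive factors with a known coefficient. The term $(T\delta^2)^{-1/2}$ is the price of a persistent state. If $T\delta^2$ is bounded, or if the state is calendar time, uniformly consistent estimation of the loadings up to one rotation is impossible.

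Our estimator links neighboring states through the observed transitions between them and multiplies the links. There are about $1/\delta$ links, each with error $(T\delta)^{-1/2}$. To reach the rate $\rho$, these errors must accumulate like a random walk, although the links are dependent, do not commute and involve an unknown transition density. We estimate that density from later returns of the state to the same point. Each link error then becomes a martingale in calendar time plus a remainder of order $T^{-1/2}$, and the ordered product of the martingale parts is again a martingale.

Our paper is related to the literature on varying loadings. The local estimators of Motta, Hafner and von Sachs (2011) and Su and Wang (2017) face the same indeterminacy in calendar time. Cheung (2024) removes it by normalizing factors and loadings. Koo, Wong and Zhong (2023) separate breaks in loadings from breaks in factor variance by assigning every change within the loading space to the variance. Bates et al. (2013) and Mikkelsen, Hillebrand and Urga (2019) retain a constant rotation when the variation in loadings is small or averages out across units. We are not aware of an earlier result that recovers large, common, nonparametric changes within the loading space when factor volatility is an unknown function of the same state.

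Several of our ingredients come from elsewhere. Lam, Yao and Bathia (2011) estimate loading spaces from autocovariances, and Fan and Liao (2022) use fixed diversified portfolios as factor proxies. Linking units through movers underlies Abowd, Kramarz and Margolis (1999) and Jochmans and Weidner (2019). Multiplying noisy relative transformations along a path is a form of group synchronization, studied with independent errors by Abbe et al. (2018). We also use the inverse sampling of Haldane (1945) and differencing in the spirit of Yatchew (1997).

## 2 Model Overview

### 2.1 Setup

The model is that of Pelger and Xiong (2022):
$$X_t=\Lambda(S_t)F_t+e_t,\qquad t=0,1,2,\dots,\tag{1}$$
where $X_t,e_t\in\mathbb R^N$, $F_t\in\mathbb R^r$ and $\Lambda(s)\in\mathbb R^{N\times r}$. All processes are adapted to a filtration $(\mathcal F_t)$. For $t\le T$ we observe $X_t$, $S_t$ and an $\mathcal F_{t-1}$-measurable instrument $Z_t\in\mathbb R^r$. The leading example of $Z_t$ is a vector of $r$ portfolios of $X_{t-1}$, so no outside data are needed.

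The number of factors $r$ is fixed and known. Limits are taken as $T\to\infty$. The dimension $N\ge r$ and the law of the data may depend on $T$, subject to the bounds stated below.

We write $|Y|$ for the Frobenius norm, $|Y|_{op}$ for the operator norm, $\sigma_r(Y)$ for the $r$-th singular value and $Y^+$ for the Moore–Penrose inverse. For matrices with $N$ rows, $\|Y\|=|Y|/\sqrt N$. The $\sigma$-field of the entire state path is $\mathcal S$, and "w.p.a.1" means with probability approaching one.

### 2.2 Estimation Problem

For any invertible matrix function $H$, the pair $\Lambda(s)H(s)^{-1}$ and $H(S_t)F_t$ generates the same panel as (1). Our goal is to estimate loadings and factors up to a constant matrix. We do so on a compact interval of states, rescaled to $[0,1]$, and at the dates $\mathcal T=\{1\le t\le T:S_t\in[0,1]\}$. The losses of estimators $\tilde\Lambda$ and $\tilde F$ are
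$$\mathcal L_\Lambda^2=\min_{H\in\mathbb R^{r\times r}}\int_0^1\|\tilde\Lambda(s)H-\Lambda(s)\|^2ds,\qquad 
\mathcal L_F^2=\min_{H\in\mathbb R^{r\times r}}\frac1T\sum_{t\in\mathcal T}|H\tilde F_t-F_t|^2 .$$
The minimum is outside the integral and the sum. The theory for kernel PCA allows a different matrix in each state.

### 2.3 Identification Assumption

**Assumption 1.** *Timing:* The state is a time-homogeneous Markov process with respect to $(\mathcal F_t)$. The factors are square integrable, and
$$\mathbb E[F_t\mid\mathcal F_{t-1},S_t]=m_t+\gamma(S_{t-1},S_t)\tag{2}$$
for some function $\gamma$ and some square integrable, $\mathcal F_{t-1}$-measurable $m_t$.

Equation (2) covers every model of the form
$$F_t=m(F_{t-1},F_{t-2},\dots,S_{t-1},S_{t-2},\dots)+\gamma(S_{t-1},S_t)+\Sigma_tu_t,$$
where $u_t$ is a new mean-zero shock and $\Sigma_t$ depends on the current state and the past in any way. The term $\gamma$ allows for state-dependent means and for correlation between factor shocks and state shocks.

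Assumption 1 is a substantive restriction. It excludes feedback from the factors to future states, and it excludes terms such as $\Phi(S_t)F_{t-1}$ in which the current state multiplies past factors. Some restriction on such terms is unavoidable. The class of models $F_t=\Phi(S_{t-1},S_t)F_{t-1}+\Sigma(S_t)u_t$ is closed under all state-dependent rotations.

**Theorem 1.** *Identification:* Let $S_t$ be stationary with values in $\mathbb R^d$. Suppose Assumption 1 holds and $\operatorname{Var}(m_t\mid S_{t-1})$ is almost surely positive definite. Let $H$ be a bounded measurable function with invertible $r\times r$ values.

1. The rotated factors $H(S_t)F_t$ satisfy Assumption 1 if and only if $H(S_t)$ is almost surely a function of $S_{t-1}$.
2. Every such $H(S_t)$ is almost surely constant if and only if there is no set $B$ with $0<\mathbb P(S_t\in B)<1$ and $\mathbb P(S_t\in B\mid S_{t-1})\in\{0,1\}$ almost surely.

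The rank condition says that every linear combination of the factors is predictable from information other than the last state. This is natural for macroeconomic and yield factors.

For factors that are predictable only in variance, the theorem can be applied to $\operatorname{vech}(F_tF_t^\top)$, provided this vector satisfies its hypotheses. The map $V\mapsto HVH^\top$ determines $H$ up to sign, so only a state-dependent sign then remains. Our rate results concern predictability in the mean.

## 3 Estimation

From now on the state is scalar and moves by about $\delta\in(0,1]$ per period. If the errors are unpredictable, Assumption 1 gives
$$\operatorname{Cov}(X_t,Z_t\mid S_{t-1}=s,\ S_t=x)=\Lambda(x)\operatorname{Cov}(m_t,Z_t\mid S_{t-1}=s).\tag{3}$$
The last matrix does not depend on the destination $x$. All destinations that can be reached from one origin are therefore seen through the same rotation. Two origins can be aligned through a destination that they share.

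**Partitions.** Fix a small constant $c_0\le1/2$ and then a small constant $c_1$. Set
$$L=\lceil 1/(c_0\delta)\rceil,\qquad k=\lceil c_1\delta\sqrt T\rceil,\qquad a=\lceil(\log T)^2\rceil,\qquad h=T^{-1/(2\beta+1)} .$$
Divide $[0,1]$ into cells $J_1,\dots,J_L$ of length $w=1/L$, and let $J_0=\emptyset$. Divide each cell into equal intervals in three ways:

- into $\ell=\lceil\sqrt T\rceil$ origin bins $I$;
- into $\lceil c_1k/a\rceil$ destination bins $D$, of length $b$;
- into $\lceil w/h\rceil$ smoothing windows $A$, of length $\bar h\asymp\min(h,\delta)$.

**Local moments.** An *exit* from the origin bin $I$ is a date $t$ with $S_{t-1}\in I$. Let $t_1<t_2<\cdots$ be the exits from $I$. For the first $k$ exits, define differenced instruments
$$\tilde Z_{t_1}=Z_{t_1},\qquad \tilde Z_{t_i}=Z_{t_i}-Z_{t_{i-1}}\quad(1<i<k),\qquad \tilde Z_{t_k}=-Z_{t_{k-1}} .$$
Each is known one period in advance. They sum to zero, which removes $\gamma$.

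The later exits estimate the transition law. For $I\subset J_j$ and $D\subset J_{j-1}\cup J_j$, let $\tau_{ID}$ be the number of further exits $t_{k+1},t_{k+2},\dots$ needed until $a$ of them have $S_t\in D$. Then $\tau_{ID}/a$ estimates the inverse probability of moving from $I$ to $D$.

For a function $K$ supported on $J_{j-1}\cup J_j$, put $K_D=\int_DK$ and $n=k\ell$, and define
$$\hat B_j(K)=\frac1n\sum_{I\subset J_j}\sum_DK_D\,\frac{\tau_{ID}}a\sum_{i=1}^k\mathbf 1\{S_{t_i}\in D\}\,X_{t_i}\tilde Z_{t_i}^\top .\tag{4}$$
In view of (3), this estimates $\int K\Lambda$ times a matrix that depends only on $j$.

**Linking.** Let $\hat B_{j,i}=\hat B_j(\mathbf 1_{J_i}/w)$ for $i\in\{j-1,j\}$. Both $\hat B_{j,j-1}$ and $\hat B_{j-1,j-1}$ estimate the average loadings on $J_{j-1}$, seen from two different origins. We align them by
$$\hat H_1=I_r,\qquad \hat H_j=\hat B_{j,j-1}^+\,\hat B_{j-1,j-1}\,\hat H_{j-1}.$$
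For $s$ in a window $A\subset J_j$, let $K_s(x)=\sum_{0\le q<\beta}\varphi_{Aq}(s)\varphi_{Aq}(x)$. Here the $\varphi_{Aq}$ are the orthonormal Legendre polynomials on $A$, extended by zero. The estimators are
$$\hat\Lambda(s)=\hat B_j(K_s)\hat H_j,\qquad \hat F_t=\hat\Lambda(S_t)^+X_t .\tag{5}$$
If a required exit has not occurred by date $T$, we set $\hat\Lambda=0$. The procedure uses $\beta$ and the order of $\delta$. It uses no model for the state, the factor dynamics or the factor volatility.

## 4 Assumptions

Let $C_0$ be a fixed large constant, and define the band $\mathcal B=\{(s,x)\in[0,1]^2:|x-s|\le\delta\}$.

**Assumption 2.** *State process:* $S_t$ is a real, stationary Markov process with density $\pi$ and transition density $p(x\mid s)$.

1. $1/C_0\le\pi\le C_0$ on $[0,1]$, and $p\le C_0/\delta$ everywhere.
2. On $\mathcal B$, $p\ge1/(C_0\delta)$ and $\log p$ is Lipschitz in $(s,x)$ with constant $C_0/\delta$.
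3. $\mathbb E(S_1-S_0)^2\le C_0\delta^2$, and $\mathbb E\operatorname{Var}(g(S_1)\mid S_0)\ge\delta^2\operatorname{Var}(g(S_1))/C_0$ for all $g\in L^2(\pi)$.

A Gaussian autoregression with unit variance and coefficient $\phi\in[0,1)$ satisfies this assumption with $\delta^2=1-\phi^2$. A fixed $\delta$ is the usual stationary case, and $\delta\to0$ describes a highly persistent state.

**Assumption 3.** *Factor loadings:* On $[0,1]$, $\sigma_r(\Lambda(s)/\sqrt N)\ge1/C_0$. For some $\beta\ge1$, the $\beta$-Hölder norm of $\Lambda$ on $[0,1]$, measured in $\|\cdot\|$, is at most $C_0$. That is, the derivatives of order $q<\beta$ are bounded by $C_0$, and the highest of them is Hölder continuous with exponent $\beta-q$ and constant $C_0$.

The case $\beta=1$ corresponds to the Lipschitz condition of Pelger and Xiong (2022).

**Assumption 4.** *Factors and idiosyncratic components:*

1. $\nu_t=\mathbb E[e_t\mid\mathcal F_{t-1},S_t]$ is $\mathcal F_{t-1}$-measurable. On $\mathcal B$, $|\gamma|\le C_0$ and $\gamma$ is Lipschitz in its first argument with constant $C_0/\delta$.
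2. $\mathbb E[\|X_t\|^4+|F_t|^4+|Z_t|^4+|m_t|^4+\|\nu_t\|^4\mid\mathcal S]\le C_0$ for all $t$.
3. $|\mathbb E[e_te_t^\top\mid\mathcal S]|_{op}\le C_0$ and $\sum_{t'}|\operatorname{Cov}(\|X_t\|^2,\|X_{t'}\|^2\mid\mathcal S)|\le C_0$ for all $t$.

Part 3 is a weak dependence condition. It is used only for the estimated factors.

Let $\mathcal T_j$ be the set of $n$ dates formed by the first $k$ exits from each origin bin in $J_j$, and put
$$M_j=\frac1n\sum_{t\in\mathcal T_j}m_t\tilde Z_t^\top,\qquad E_j=\frac1n\sum_{t\in\mathcal T_j}\nu_t\tilde Z_t^\top .$$

**Assumption 5.** *Instrument:*

1. There are a constant $c_M>0$ and nonrandom matrices $\bar M_j$ with $\sigma_r(\bar M_j)\ge c_M$ such that $\min_j\sigma_r(M_j)\ge c_M$ w.p.a.1 and $\sum_j|M_j-\bar M_j|^2=O_p(1)$.
2. $\max_j\mathbb E\|E_j\|^2=O(1/(T\bar h))$.

Part 1 says that the instrument predicts the factors in every cell. The bound on the sum is automatic for fixed $\delta$. In general it is weaker than a root-$n$ law of large numbers, which would give $O_p(1/(T\delta^2))$. Part 2 says that the instrument barely predicts the errors. It holds trivially when $\nu_t=0$.

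The next result verifies the assumptions in a class of dynamic factor models.

**Proposition 1.** *State-dependent autoregressive factors:* Suppose Assumptions 2 and 3 hold, $T\delta^2\ge(\log T)^8$, $\sup_{s\in\mathbb R}\|\Lambda(s)\|\le C_0$, and
$$F_t=\Phi(S_{t-1})F_{t-1}+\gamma(S_{t-1},S_t)+\Sigma(S_t)u_t,\qquad e_t=\Psi e_{t-1}+v_t,\qquad Z_t=W^\top X_{t-1}/N,$$
with $F_0=\Sigma(S_0)u_0$ and $e_0=v_0$. Suppose further:

1. The processes $S$, $u$ and $v$ are independent and generate $(\mathcal F_t)$. The $u_t$ are i.i.d. $N(0,I_r)$, and the $v_t$ are i.i.d. centered Gaussian with $|\operatorname{Var}(v_t)|_{op}\le C_0$.
2. $\Phi$, $\gamma$ and $\Sigma$ are bounded and Lipschitz with constant $C_0$. Also $|\Phi(s)|_{op},|\Psi|_{op}\le1-1/C_0$ and $\sigma_r(\Phi(s)),\sigma_r(\Sigma(s))\ge1/C_0$.
3. The known weights satisfy $\|W\|\le C_0$ and $\sigma_r(W^\top\Lambda(s)/N)\ge1/C_0$ on $[0,1]$.
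4. Either $\Psi=0$ or $Th\le C_0N^2$.

Then Assumptions 1, 4 and 5 hold for sufficiently small $c_0$ and $c_1$, with a larger constant in Assumption 4.

## 5 Asymptotic Results

Write $\varepsilon=(T\delta^2)^{-1/2}$, so that $\rho=h^\beta+\varepsilon$.

**Theorem 2.** *Convergence up to a single rotation:* Suppose Assumptions 1–3, 4.1, 4.2 and 5 hold, and
$$T\delta^2\ge(\log T)^8.\tag{6}$$
Let $c_0$ be sufficiently small given $C_0$, and let $c_1$ be sufficiently small given $C_0$ and $c_0$. Then there is one random $r\times r$ matrix $H$, with $H=O_p(1)$ and $H^{-1}=O_p(1)$, such that the following hold.

1. For each $s\in[0,1]$, $\|\hat\Lambda(s)H^{-1}-\Lambda(s)\|=O_p(\rho)$. Moreover,
$$\int_0^1\|\hat\Lambda(s)H^{-1}-\Lambda(s)\|^2ds=O_p(\rho^2).$$
2. If Assumption 4.3 also holds, then
$$\frac1T\sum_{t\in\mathcal T}|H\hat F_t-F_t|^2=O_p\Big(\rho^2+\frac1N\Big).$$

Persistence of the state does not affect the rate as long as $\delta^2\ge h$. Below that threshold the term $\varepsilon$ dominates, and additional smoothness of the loadings does not help. For an autoregressive state, $\varepsilon\asymp(T(1-\phi))^{-1/2}$.

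If the errors are unpredictable, part 1 holds for fixed $N$ and for arbitrary cross-sectional correlation. This matters for narrow panels, such as the eleven Treasury maturities studied by Pelger and Xiong (2022).

**Corollary 1.** *Comparisons across states and dates:* Under all the conditions of Theorem 2:

1. For every $s\in[0,1]$, $\ T^{-1}\sum_{t\in\mathcal T}\|\hat\Lambda(s)\hat F_t-\Lambda(s)F_t\|^2=O_p(\rho^2+1/N)$.
2. For every bounded function $f$ and every lag $q\ge0$,
$$\frac1T\sum_{t:\ t,\,t-q\in\mathcal T}f(S_t,S_{t-q})\big(H\hat F_t\hat F_{t-q}^\top H^\top-F_tF_{t-q}^\top\big)=O_p(\rho+N^{-1/2}).$$
3. For $s_1,s_2\in[0,1]$, consider the test that rejects $\Lambda(s_1)=\Lambda(s_2)$ when $\|\hat\Lambda(s_1)-\hat\Lambda(s_2)\|>\rho\log T$. Its size tends to zero. Its power tends to one if $\|\Lambda(s_1)-\Lambda(s_2)\|/(\rho\log T)\to\infty$.

Part 1 recovers the common component that the factors of date $t$ would have produced in another state. Part 2 recovers state-dependent factor volatilities and autocovariances. Part 3 detects changes within the loading space, such as a doubling of all exposures, to which the generalized correlation of Pelger and Xiong (2022) is invariant.

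## 6 Minimax Lower Bounds

The rates in Theorem 2 cannot be improved even in a very small submodel. Fix a known $\Lambda_0$ with $\Lambda_0^\top\Lambda_0=NI_r$. Let $g$ range over the functions on $\mathbb R$ that vanish outside $[0,1]$ and have $\beta$-Hölder norm at most one. Under $\mathbb P_g$,
$$\Lambda(s)=e^{g(s)}\Lambda_0,\qquad F_t=\tfrac12F_{t-1}+e^{-g(S_t)}u_t,\qquad F_0=e^{-g(S_0)}u_0,\tag{7}$$
where $u_t$ and $e_t$ are i.i.d. standard Gaussian vectors, independent of each other and of the state. Under Assumption 2 and (6), these models belong to the class of Proposition 1 with $W=\Lambda_0$.

**Theorem 3.** *Optimality and impossibility:* There is $c>0$, depending only on $C_0$, $\beta$ and $r$, such that the following hold for all large $T$, all $N\ge r$ and all estimators.

1. For every state process satisfying Assumption 2, $\ \sup_g\mathbb P_g\big(\mathcal L_\Lambda\ge c\min(1,\rho)\big)\ge1/4$.
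2. If (6) also holds, $\ \sup_g\mathbb P_g\big(\mathcal L_F\ge c(\rho+N^{-1/2})\big)\ge1/4$.
3. If instead $S_t=t/T$, then $\sup_g\mathbb P_g(\mathcal L_\Lambda\ge c)\ge1/4$ and $\sup_g\mathbb P_g(\mathcal L_F\ge c)\ge1/4$.

Theorem 2 applies along every sequence of models in the class of Proposition 1. Hence $\rho$ and $\rho+N^{-1/2}$ are the minimax rates over that class, with no logarithmic factors. The lower bound holds for each state process separately and with a known autoregressive coefficient. Not knowing the transition law or the factor dynamics therefore costs nothing in rate.

Part 3 shows a qualitative difference between state-varying and time-varying loadings. In (7), the information about a smooth $g$ is bounded by a multiple of $\mathbb E\sum_t(S_t-S_{t-1})^2$. This quantity is of order $T\delta^2$ for a random state and equals $1/T$ for calendar time.

## 7 Conclusion

Under a timing restriction, predictable factors and unpredictable moves of the state together remove the state-dependent rotation. For a scalar Markov state, we determine the optimal rates for loadings and factors and attain them with a closed-form estimator. The rates depend on how often the state visits each value and also on how far it moves unexpectedly.

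Several questions remain open. We do not derive limiting distributions or optimize constants, and we have not studied finite-sample performance. Our rate results do not cover vector states or the narrow range $1\ll T\delta^2<(\log T)^8$. The estimator takes $\beta$ and the order of $\delta$ as given.

## Appendix: Proofs

### A.1 Proof of the Identification Result

**Proof of Theorem 1.** Suppose $H(S_t)=G(S_{t-1})$. Then the conditional mean of $H(S_t)F_t$ is $G(S_{t-1})m_t+H(S_t)\gamma(S_{t-1},S_t)$, which has the form (2).

Conversely, suppose $H(S_t)F_t$ satisfies (2) with $\tilde m_t$ and $\tilde\gamma$. Then
$$H(S_t)m_t-\tilde m_t=\tilde\gamma(S_{t-1},S_t)-H(S_t)\gamma(S_{t-1},S_t).$$
The left side therefore has zero covariance with $m_t$ given $(S_{t-1},S_t)$. By the Markov property, $(m_t,\tilde m_t)$ is independent of $S_t$ given $S_{t-1}$. Hence
$$H(S_t)\operatorname{Var}(m_t\mid S_{t-1})=\operatorname{Cov}(\tilde m_t,m_t\mid S_{t-1}),$$
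so $H(S_t)$ is a function of $S_{t-1}$. This proves part 1.

If such an $H(S_t)$ is not constant, then for some entry and some threshold $y$ the set $B=\{s:H_{il}(s)>y\}$ has the two properties in part 2. If a set $B$ has these properties, then $\mathbf 1_B(S_t)=\mathbb P(S_t\in B\mid S_{t-1})$ almost surely. The function $H=(1+\mathbf 1_B)I_r$ is then nonconstant and preserves Assumption 1. ∎

### A.2 Auxiliary Lemmas

In Sections A.2–A.4, condition (6) holds and $T$ is large. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $T$ or $\delta$. The definitions and (6) give
$$n\asymp T\delta,\quad \frac L{\sqrt T}\asymp\varepsilon,\quad b\asymp\frac a{\sqrt T},\quad \frac b\delta\asymp\frac ak,\quad \frac{b^2}\delta\le\frac C{\sqrt T},\quad \frac1{T\bar h}\le C\min\Big(\rho^2,\frac1{\sqrt T}\Big).\tag{8}$$
Since $2w\le\delta$, we also have $J_j\times(J_{j-1}\cup J_j)\subset\mathcal B$.

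Assumption 2.3 makes the state ergodic. On the infinite time axis, all exits and waiting times are therefore almost surely finite. We analyze the estimator computed on that axis. By the next lemma it equals the feasible estimator w.p.a.1.

**Lemma 1.** Under Assumption 2, the following hold simultaneously w.p.a.1.

1. Every origin bin has at least $2k$ exits by date $T$.
2. Every $\tau_{ID}$ is at most $k$.
3. Every window contains at most $CT\bar h$ of the states $S_1,\dots,S_T$.

**Proof.** Let $\mathsf P$ be the transition operator on $L^2(\pi)$, whose norm we denote by $|\cdot|_\pi$. Put
$$\mathcal V(g)=\mathbb E\operatorname{Var}(g(S_1)\mid S_0)=|g|_\pi^2-|\mathsf Pg|_\pi^2 .$$
Let $g_j$ be the average of $g$ over $J_j$. The lower bounds on $p$ and $\pi$ give
$$\mathcal V(g)\ge c\sum_{j\ge2}\min_y\int_{J_{j-1}\cup J_j}(g-y)^2\ge c\sum_{j\ge1}\int_{J_j}(g-g_j)^2+c\,\delta\sum_{j\ge2}(g_j-g_{j-1})^2 .$$
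By the Cauchy–Schwarz inequality, $\max_{i,j}(g_i-g_j)^2\le C\delta^{-2}\mathcal V(g)$. We draw two conclusions.

First, for each $j$,
$$\int_0^1g^2\le C\mathcal V(g)+\max_ig_i^2\le C\delta^{-2}\mathcal V(g)+C\delta^{-1}\int_{J_j}g^2 .$$
Also $|g|_\pi^2\le C\operatorname{Var}(g(S_1))+C\int_0^1g^2$. With Assumption 2.3, this yields
$$\mathcal V(g)+\delta\int_{J_j}g^2\pi\ge c\,\delta^2|g|_\pi^2 .\tag{9}$$

Second, $\min_ig_i^2\le C|g|_\pi^2$, so $g_j^2\le C|g|_\pi^2+C\delta^{-2}\mathcal V(g)$. For a window $A\subset J_j$ we have $\int_Ag^2\le2\int_{J_j}(g-g_j)^2+2\bar hg_j^2$. Since $\bar h\le\delta$,
$$\delta\int_Ag^2\pi\le C\mathcal V(g)+C\delta\bar h|g|_\pi^2 .\tag{10}$$

We now use the standard operator bound for exponential moments, as in Lezaud (1998). For bounded $f$, the expectation $\mathbb E\exp\sum_{t=1}^{T'}f(S_t)$ equals $\langle1,(\mathsf Pe^f)^{T'}1\rangle_\pi$. It is therefore at most $\kappa(f)^{T'/2}$, where
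$$\kappa(f)=|\mathsf Pe^f|_{op}^2=\sup_{|g|_\pi=1}\frac{1-\mathcal V(g)}{|e^{-f}g|_\pi^2}.$$

Take $f=-\delta\mathbf 1_{J_j}$. The denominator is at least $1+\delta\int_{J_j}g^2\pi$, so (9) gives $\kappa(f)\le1-c\delta^2$. By Markov's inequality, $J_j$ is visited at least $c_2T\delta$ times by date $T-2$, except with probability $e^{-cT\delta^2}$.

After each visit, the next state lies in a given origin bin $I\subset J_j$ with conditional probability at least $c/\sqrt T$. The number of such successes after the first $\lfloor c_2T\delta\rfloor$ visits thus dominates a binomial variable with mean at least $c_3\delta\sqrt T$. The constant $c_3$ does not depend on $c_1$, so this mean exceeds $4k$ for small $c_1$. A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Since $\delta\sqrt T\ge(\log T)^4$, a union bound proves part 1.

Each exit from $I$ lands in $D$ with conditional probability at least $b/(C_0\delta)$. This is at least $2a/k$ for small $c_1$. Hence $\mathbb P(\tau_{ID}>k)\le e^{-a/4}$. The number of pairs $(I,D)$ is polynomial in $T$, which proves part 2.

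Finally, take $f=c'\delta\mathbf 1_A$. The denominator is at least $1-y$, where $y=2c'\delta\int_Ag^2\pi$. For small $c'$ we have $y\le1/2$, and (10) gives $y\le\mathcal V(g)+\delta\bar h$. Thus $\kappa(f)\le1+2\delta\bar h$. The window is visited more than $2T\bar h/c'$ times with probability at most $e^{-T\delta\bar h}$. Since $T\delta\bar h\ge c(\log T)^4$, a union bound proves part 3. ∎

Let $\bar\Lambda_D$ be the average of $\Lambda$ over $D$, and put $\Lambda[K]=\sum_DK_D\bar\Lambda_D$.

**Lemma 2.** Under Assumptions 1–3, 4.1 and 4.2, for every square integrable $K$ supported on $J_{j-1}\cup J_j$,
$$\hat B_j(K)=\Lambda[K]M_j+\Big(\int K\Big)E_j+U_j(K)+R_j(K).$$
Both $U_j$ and $R_j$ are linear in $K$. The term $U_j(K)$ is a sum over $t\ge1$ of $(\mathcal F_t)$-martingale differences that vanish unless $S_{t-1}\in J_j$. Moreover,
$$\mathbb E\|U_j(K)\|^2\le\frac CT\int K^2,\qquad \mathbb E\|R_j(K)\|^2\le\frac CT\Big(\int|K|\Big)^2 .$$

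**Proof.** Let $s_I$ be the midpoint of $I$, and let $p_{ID}=\int_Dp(x\mid s_I)dx\asymp b/\delta$. At an exit $t$ from $I$ we have $|S_{t-1}-s_I|\le\delta/\sqrt T$. For $x\in J_{j-1}\cup J_j$, Assumption 2.2 therefore gives
$$p(x\mid S_{t-1})=p(x\mid s_I)\big(1+O(T^{-1/2})\big).\tag{11}$$
Define $Y_{ID}=p_{ID}^{-1}\sum_{i\le k}\mathbf 1\{S_{t_i}\in D\}X_{t_i}\tilde Z_{t_i}^\top$. Then
$$\hat B_j(K)=\frac1n\sum_{I,D}K_DY_{ID}+\frac1{na}\sum_{I,D}K_DY_{ID}\,(p_{ID}\tau_{ID}-a).\tag{12}$$
The exit dates are $\mathcal S$-measurable, so the moment bounds of Assumption 4.2 apply at these dates. We also use $K_D^2\le b\int_DK^2$.

*The first sum in (12).* It equals $n^{-1}\sum_{t\in\mathcal T_j}\omega_t$, where
$$\omega_t=\sum_DK_D\,p_{ID}^{-1}\mathbf 1\{S_t\in D\}X_t\tilde Z_t^\top$$
and $I$ is the bin containing $S_{t-1}$. Both the event $\{t\in\mathcal T_j\}$ and $\tilde Z_t$ are known at date $t-1$. Conditioning on $\mathcal S$ and then using (11),
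$$\mathbb E\sum_{t\in\mathcal T_j}\|\omega_t\|^2\le Cn\sum_DK_D^2\,\frac\delta b\le Cn\delta\int K^2 .$$
Hence $n^{-1}\sum_{t\in\mathcal T_j}(\omega_t-\mathbb E[\omega_t\mid\mathcal F_{t-1}])$ satisfies the bound claimed for $U_j(K)$.

By Assumptions 1 and 4.1,
$$\mathbb E[\omega_t\mid\mathcal F_{t-1}]=\sum_D\frac{K_D}{p_{ID}}\int_D\big\{\Lambda(x)m_t+\Lambda(x)\gamma(S_{t-1},x)+\nu_t\big\}\,p(x\mid S_{t-1})\,dx\ \tilde Z_t^\top .$$
Replace $S_{t-1}$ by $s_I$ in both $\gamma$ and $p$. This changes the expression by at most
$$CT^{-1/2}\,(1+|m_t|+\|\nu_t\|)\,|\tilde Z_t|\int|K| .\tag{13}$$
We treat the three terms after this replacement.

- The term with $\gamma$ is a nonrandom vector, depending only on $I$ and $K$, times $\tilde Z_t^\top$. It sums to zero over the $k$ exits from $I$.
- The term with $\nu_t$ equals $(\int K)\nu_t\tilde Z_t^\top$.
- On $D$, the probability density $p(x\mid s_I)/p_{ID}$ equals $b^{-1}(1+O(b/\delta))$, while $\|\Lambda(x)-\bar\Lambda_D\|\le Cb$. The mean of $\Lambda$ under this density is thus $\bar\Lambda_D+O(b^2/\delta)$. By (8), the term with $m_t$ equals $\Lambda[K]m_t\tilde Z_t^\top$ up to an error of the form (13).

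Averaging over $\mathcal T_j$ gives $\Lambda[K]M_j+(\int K)E_j$. By Minkowski's inequality given $\mathcal S$, the average of the errors satisfies the bound claimed for $R_j(K)$.

*The second sum in (12).* The number of nonzero terms in $Y_{ID}$ is dominated by a binomial variable with mean $O(a)$. Conditioning on $\mathcal S$ gives $\mathbb E\|Y_{ID}\|^2\le Ca^2/p_{ID}^2\le Ck^2$.

Let $\mathcal W_{ID}=\{t_{k+1},\dots,t_{k+\tau_{ID}}\}$. Exactly $a$ of these dates have $S_t\in D$. By (11),
$$p_{ID}\tau_{ID}-a=\sum_{t\in\mathcal W_{ID}}\big(\mathbb P(S_t\in D\mid\mathcal F_{t-1})-\mathbf 1\{S_t\in D\}\big)+O(T^{-1/2}p_{ID}\tau_{ID}).\tag{14}$$
Given $\mathcal F_{t_k}$, which determines $Y_{ID}$, the variable $\tau_{ID}$ is dominated by a sum of $a$ independent geometric variables with means $O(k/a)$. Hence $\mathbb E[(p_{ID}\tau_{ID})^2\mid\mathcal F_{t_k}]\le Ca^2$. The last term of (14) therefore contributes to (12) a term whose $L^2$ norm is at most
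$$\frac C{na}\,\ell\,k\,a\,T^{-1/2}\int|K|=CT^{-1/2}\int|K| .$$
We add it to $R_j(K)$.

The event $\{t\in\mathcal W_{ID}\}$ is known at date $t-1$, and on this event so is $Y_{ID}$. The sum in (14) therefore contributes $(na)^{-1}\sum_t(\mathbb E[\omega_t'\mid\mathcal F_{t-1}]-\omega_t')$, where
$$\omega_t'=\sum_{I,D}K_DY_{ID}\,\mathbf 1\{t\in\mathcal W_{ID},\ S_t\in D\}.$$
At each date at most one pair $(I,D)$ contributes, and each pair contributes at exactly $a$ dates. The second moment of this martingale is thus at most
$$\frac a{n^2a^2}\sum_{I,D}K_D^2\,\mathbb E\|Y_{ID}\|^2\le\frac{Cb}{a\ell}\int K^2\le\frac CT\int K^2 .$$
We add it to $U_j(K)$. Both martingales move only at exits from bins in $J_j$. ∎

The next lemma controls a product of dependent, noncommuting links.

**Lemma 3.** For $j\le L$, let $\mu_j=\sum_{t\ge1}d_{jt}$, where $(d_{jt})_t$ are $r\times r$ martingale differences with respect to $(\mathcal F_t)$ and $\sum_t\mathbb E|d_{jt}|^2\le\sigma^2$. Suppose that at each date at most one $d_{jt}$ is nonzero, and that $\sigma\sqrt L\log(2L)\to0$. Let $\varrho_j$ be any random matrices with $\sum_j|\varrho_j|=o_p(1)$. Put
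$$\Pi_j=(I_r+\mu_j+\varrho_j)\cdots(I_r+\mu_1+\varrho_1).$$
Then $\max_j|\Pi_j-I_r|=o_p(1)$. Moreover, there are variables $\xi_j$ with $\mathbb E\xi_j^2\le16L\sigma^2$ such that, w.p.a.1,
$$|\Pi_j-I_r|\le\xi_j+C\sum_i|\varrho_i|\qquad\text{for all }j.$$

**Proof.** For an interval $V$ of indices, let $\Pi_V(t)$ be the ordered product over $j\in V$ of $I_r+\sum_{t'\le t}d_{jt'}$. An empty product is $I_r$. Only one factor changes at each date, so
$$\Pi_V(t)-\Pi_V(t-1)=\sum_{j\in V}\Pi_{V\cap(j,L]}(t-1)\,d_{jt}\,\Pi_{V\cap[1,j)}(t-1).$$
Let $t^*$ be the first date at which $|\Pi_V(t)|_{op}>2$ for some $V$. Then $\Pi_V(t\wedge t^*)$ is a martingale whose increments have squared norm at most $16\sum_{j\in V}|d_{jt}|^2$. It converges almost surely and in $L^2$ to a limit $\Pi_V^*$, and
$$\mathbb E|\Pi_V^*-I_r|^2\le16\,(\#V)\,\sigma^2 .$$

We bound all intervals at once by the Rademacher–Menshov decomposition. Let $\chi_l$ be the maximum of $|\Pi_V^*-I_r|$ over the dyadic blocks of length $2^l$ in $\{1,\dots,L\}$. Summing over the blocks gives $\mathbb E\chi_l^2\le16L\sigma^2$. Every interval is a disjoint union of dyadic blocks, with at most two of each length. Hence
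$$\max_V|\Pi_V^*-I_r|_{op}\le\exp\Big(2\sum_l\chi_l\Big)-1=o_p(1),$$
because $\mathbb E\sum_l\chi_l\le C\sigma\sqrt L\log(2L)$. On $\{t^*<\infty\}$ the left side exceeds one. Thus $t^*=\infty$ w.p.a.1.

On that event, $\Pi_V^*$ is the ordered product of the $I_r+\mu_j$ over $V$, and its operator norm is at most two. Expand $\Pi_j$ in the $\varrho_i$. A term containing $q$ of them contains $q+1$ products $\Pi_V^*$. Therefore
$$|\Pi_j-\Pi^*_{[1,j]}|_{op}\le2\Big\{\exp\Big(2\sum_i|\varrho_i|\Big)-1\Big\}.$$
Both claims follow with $\xi_j=|\Pi^*_{[1,j]}-I_r|$. ∎

### A.3 Proof of the Asymptotic Results

**Proof of Theorem 2.** We work on the event of Lemma 1 and on $\{\min_j\sigma_r(M_j)\ge c_M\}$.

Let $\bar\Lambda_j$ be the average of $\Lambda$ over $J_j$, so that $\Lambda[\mathbf 1_{J_j}/w]=\bar\Lambda_j$ exactly. For small $c_0$ we have $\sigma_r(\bar\Lambda_j/\sqrt N)\ge1/(2C_0)$. We use the following standard bound. If $\Gamma/\sqrt N$ and $\Gamma'/\sqrt N$ are $N\times r$ matrices with singular values in $[c,C]$, then for every $Y$ with $N$ rows,
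$$|\Gamma^+Y|\le C\|Y\|,\qquad |(\Gamma^+-\Gamma'^+)Y|\le C\|\Gamma-\Gamma'\|\,\|Y\| .\tag{15}$$

*Step 1: one link.* Write $U_{j,i}$ and $R_{j,i}$ for the terms of Lemma 2 with $K=\mathbf 1_{J_i}/w$. Their second moments are $O(1/(T\delta))$ and $O(1/T)$, uniformly in $j$. Then
$$\hat B_{j,j}=(\bar\Lambda_j+x_j)M_j,\qquad \hat B_{j,j-1}=(\bar\Lambda_{j-1}+y_j)M_j,$$
where
$$x_j=(E_j+U_{j,j}+R_{j,j})M_j^{-1},\qquad y_j=(E_j+U_{j,j-1}+R_{j,j-1})M_j^{-1}.$$
Put $y_1=0$ and $\eta_j=\|x_j\|+\|y_j\|$. By Assumption 5.2 and (8),
$$\sum_j\eta_j^2=O_p\big(L/(T\bar h)\big)=O_p(\varepsilon).\tag{16}$$
In particular $\max_j\eta_j=o_p(1)$. All matrices inverted below therefore have full column rank w.p.a.1.

Define $\Theta_j=(I_r+\bar\Lambda_j^+x_j)M_j\hat H_j$. The recursion for $\hat H_j$ reads
$$M_j\hat H_j=(\bar\Lambda_{j-1}+y_j)^+(\bar\Lambda_{j-1}+x_{j-1})\,M_{j-1}\hat H_{j-1}.$$
The product of the first two factors on the right is $I_r+(\bar\Lambda_{j-1}+y_j)^+(x_{j-1}-y_j)$. By (15), it equals $I_r+\bar\Lambda_{j-1}^+(x_{j-1}-y_j)+O(\eta_j^2+\eta_{j-1}^2)$. Multiply it on the left by $I_r+\bar\Lambda_j^+x_j$ and on the right by $(I_r+\bar\Lambda_{j-1}^+x_{j-1})^{-1}$. The first-order terms in $x_{j-1}$ cancel, and we obtain
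$$\Theta_j=\big\{I_r+\bar\Lambda_j^+x_j-\bar\Lambda_{j-1}^+y_j+O(\eta_j^2+\eta_{j-1}^2)\big\}\,\Theta_{j-1}.$$

*Step 2: the product of the links.* Write the expression in braces as $I_r+\mu_j+\varrho_j$, where
$$\mu_j=(\bar\Lambda_j^+U_{j,j}-\bar\Lambda_{j-1}^+U_{j,j-1})\bar M_j^{-1},$$
and set $\mu_1=\varrho_1=0$. By (15) and $\|\bar\Lambda_j-\bar\Lambda_{j-1}\|\le C\delta$,
$$|\varrho_j|\le C\Big\{(\|U_{j,j}\|+\|U_{j,j-1}\|)\,|M_j-\bar M_j|+\|R_{j,j}\|+\|R_{j,j-1}\|+\delta\|E_j\|+\eta_j^2+\eta_{j-1}^2\Big\}.$$
We sum each term over $j$.

- The first term is $O_p(\sqrt{L/(T\delta)})=O_p(\varepsilon)$, by Cauchy–Schwarz and Assumption 5.1.
- The terms in $R$ are $O_p(L/\sqrt T)=O_p(\varepsilon)$.
- The term in $E_j$ is $O_p((T\bar h)^{-1/2})=O_p(\rho)$.
- The terms in $\eta$ are $O_p(\varepsilon)$, by (16).

Thus $\sum_j|\varrho_j|=O_p(\rho)$.

The matrices $\bar\Lambda_j$ and $\bar M_j$ are nonrandom, and the martingale differences in $\mu_j$ vanish unless $S_{t-1}\in J_j$. Lemma 3 applies with $\sigma^2=C/(T\delta)$, since $\varepsilon\log(2L)\to0$ by (6). It follows that $\Pi_j=\Theta_j\Theta_1^{-1}$ satisfies
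$$\max_j|\Pi_j-I_r|=o_p(1),\qquad |\Pi_j-I_r|\le\xi_j+O_p(\rho),\qquad \mathbb E\xi_j^2\le C\varepsilon^2,\tag{17}$$
where the $O_p$ term does not depend on $j$.

Set $H=\Theta_1=(I_r+\bar\Lambda_1^+x_1)M_1$. Assumptions 4.2 and 5.1 give $H=O_p(1)$ and $H^{-1}=O_p(1)$.

*Step 3: loadings.* For $s\in A\subset J_j$ we have $\int K_s=1$. Lemma 2 gives
$$\hat\Lambda(s)H^{-1}=\big\{\Lambda[K_s]+(E_j+U_j(K_s)+R_j(K_s))M_j^{-1}\big\}\,(I_r+\bar\Lambda_j^+x_j)^{-1}\,\Pi_j .$$
The kernel $K_s$ reproduces polynomials of degree less than $\beta$, and $\int|K_s|\le C$. Hence $\|\Lambda[K_s]-\Lambda(s)\|\le C(b+\bar h^\beta)\le Ch^\beta$.

The kernel $K_s$ is also a combination, with bounded coefficients, of the finitely many functions $\varphi_{Aq}/\sqrt{\bar h}$. Each of these has $L^1$ norm at most one and squared $L^2$ norm $1/\bar h$. By linearity of $U_j$ and $R_j$, w.p.a.1 and for all windows,
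$$\Delta_A:=\sup_{s\in A}\|\hat\Lambda(s)H^{-1}-\Lambda(s)\|\le C\big(h^\beta+\zeta_A+|\Pi_j-I_r|\big).$$
Here $\zeta_A$ is the sum of $\|E_j\|$, $\|U_{j,j}\|$, $\|R_{j,j}\|$ and the norms of $U_j$ and $R_j$ at those finitely many functions. Thus $\max_A\mathbb E\zeta_A^2=O(1/(T\bar h))$.

There are $1/\bar h$ windows, and $T\bar h^2\to\infty$. Together with (8) and (17), this gives
$$\Delta_A=O_p(\rho)\ \text{ for any given }A,\qquad \bar h\sum_A\Delta_A^2=O_p(\rho^2),\qquad \max_A\Delta_A=o_p(1).\tag{18}$$
Part 1 follows.

*Step 4: factors.* We have $H\hat F_t=(\hat\Lambda(S_t)H^{-1})^+X_t$ and $\Lambda(S_t)^+X_t=F_t+\Lambda(S_t)^+e_t$. By (15) and (18), for $S_t\in A$,
$$|H\hat F_t-F_t|\le|\Lambda(S_t)^+e_t|+C\Delta_A\|X_t\| .$$
By Assumption 4.3, the first term has conditional second moment $O(1/N)$.

Let $n_A$ be the number of dates $1\le t\le T$ with $S_t\in A$, and let $Q_A$ be the sum of $\|X_t\|^2$ over these dates. Given $\mathcal S$, both the mean and the variance of $Q_A$ are at most $Cn_A$. Since $\sum_An_A\le T$, Lemma 1 gives
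$$\max_AQ_A\le C\max_An_A+O_p(\sqrt T)=O_p(T\bar h).$$
Hence $T^{-1}\sum_A\Delta_A^2Q_A=O_p(\rho^2)$, which proves part 2. ∎

**Proof of Corollary 1.** For part 1, write
$$\hat\Lambda(s)\hat F_t-\Lambda(s)F_t=\hat\Lambda(s)H^{-1}(H\hat F_t-F_t)+(\hat\Lambda(s)H^{-1}-\Lambda(s))F_t$$
and use $T^{-1}\sum_{t\le T}|F_t|^2=O_p(1)$. Part 2 follows from the same bound, Theorem 2 and the Cauchy–Schwarz inequality. Part 3 follows from $\hat\Lambda(s_1)-\hat\Lambda(s_2)=(\Lambda(s_1)-\Lambda(s_2))H+O_p(\rho)$ and $H^{-1}=O_p(1)$. ∎

### A.4 Verification of the Assumptions

**Proof of Proposition 1.** Assumptions 1 and 4.1 hold with $m_t=\Phi(S_{t-1})F_{t-1}$ and $\nu_t=\Psi e_{t-1}$.

Put $\lambda=1-1/C_0$. Given $\mathcal S$, the processes $F$ and $e$ are independent and Gaussian. The mean of $F_t$ is bounded, $e_t$ is centered, and their autocovariances at lag $q$ have operator norm at most $C\lambda^q$. The formulas for Gaussian fourth moments then give Assumptions 4.2 and 4.3.

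Summation by parts yields
$$M_j=\frac1n\sum_{I\subset J_j}\sum_{i<k}(m_{t_i}-m_{t_{i+1}})Z_{t_i}^\top,$$
and the same formula holds for $E_j$ with $\nu$ in place of $m$. Given $\mathcal S$, each entry of $nM_j$ or $nE_j$ is an inner product $x^\top y$ of jointly Gaussian vectors of length at most $n$. Their entries have bounded second moments, and their joint covariance matrix has bounded operator norm. The Gaussian Poincaré inequality bounds $\operatorname{Var}(x^\top y)$ by that norm times $\mathbb E(|x|^2+|y|^2)$, which is $O(n)$. Thus
$$\sum_j|M_j-\mathbb E[M_j\mid\mathcal S]|^2=O_p(L/n)=O_p(\varepsilon^2).\tag{19}$$

The conditional mean of $E_j$ is an average of differences of terms $\Psi\,\mathbb E[e_te_{t'}^\top]W/N$. Each has $\|\cdot\|$-norm $O(1/N)$. Hence $\mathbb E\|E_j\|^2\le C(N^{-2}+1/n)$, and $E_j=0$ if $\Psi=0$. This proves Assumption 5.2.

Let $s_j$ be the midpoint of $J_j$, let $G_j=W^\top\Lambda(s_j)/N$, and write $f_i=F_{t_i-1}$. Since $S_{t_i-1}\in J_j$,
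$$\mathbb E[M_j\mid\mathcal S]=\Phi(s_j)V_jG_j^\top+O(w),\qquad V_j=\frac1n\sum_I\sum_{i<k}\mathbb E[(f_i-f_{i+1})f_i^\top\mid\mathcal S].$$
For a unit vector $y$,
$$y^\top(f_i-f_{i+1})f_i^\top y=\tfrac12\big(y^\top(f_i-f_{i+1})\big)^2+\tfrac12\big\{(y^\top f_i)^2-(y^\top f_{i+1})^2\big\}.$$
The first term has conditional mean at least $1/(2C_0^2)$, because $f_{i+1}$ contains a new shock. The second term telescopes. Hence $\sigma_r(V_j)\ge1/(4C_0^2)$ for large $T$. The constant in $O(w)$ does not depend on $c_0$. For small $c_0$, therefore, $\sigma_r(\mathbb E[M_j\mid\mathcal S])\ge c$ for all $j$. By (19), $\min_j\sigma_r(M_j)\ge c/2$ w.p.a.1.

It remains to find nonrandom centers. Let $\bar f(s)$ and $\Omega(s)$ solve
$$\bar f=\Phi(s)\bar f+\gamma(s,s),\qquad \Omega=\Phi(s)\Omega\Phi(s)^\top+\Sigma(s)\Sigma(s)^\top .$$
Both are bounded and Lipschitz in $s$. The deviations
$$d_t=|\mathbb E[F_t\mid\mathcal S]-\bar f(S_t)|+|\operatorname{Var}(F_t\mid\mathcal S)-\Omega(S_t)|$$
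satisfy $d_t\le\lambda d_{t-1}+C|S_t-S_{t-1}|$. Hence $\mathbb E\sum_{t\le T}d_t^2\le CT\delta^2$. Moreover,
$$\mathbb E[(f_i-f_{i+1})f_i^\top\mid\mathcal S]=\Omega(s_j)+O\big(w+d_{t_i-1}+d_{t_{i+1}-1}+\lambda^{t_{i+1}-t_i}\big).$$
Since $p\le C_0/\delta$, each transition lands in $I$ with conditional probability at most $C/\sqrt T$. Thus $\mathbb E\lambda^{t_{i+1}-t_i}\le C/\sqrt T$.

Put $\bar M_j=\Phi(s_j)\Omega(s_j)G_j^\top$, which satisfies $\sigma_r(\bar M_j)\ge c$. On the event of Lemma 1 all dates used are at most $T$, so Jensen's inequality gives
$$\sum_j|\mathbb E[M_j\mid\mathcal S]-\bar M_j|^2=O_p\big(Lw^2+T\delta^2/n+L/\sqrt T\big)=O_p(1).$$
Together with (19), this proves Assumption 5.1. ∎

### A.5 Proof of the Lower Bounds

**Proof of Theorem 3.** Put $F_t^*=e^{g(S_t)}F_t$. Then
$$X_t=\Lambda_0F_t^*+e_t,\qquad F_t^*=\tfrac12e^{g(S_t)-g(S_{t-1})}F_{t-1}^*+u_t,\qquad F_0^*=u_0 .$$
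In Steps 1 and 2 we regard $\mathbb P_g$ as the law of the enlarged data $(S_t,X_t,F_t^*)_{t\le T}$. Since $\mathbb E_g[|F_t^*|^2\mid\mathcal S]\le C$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\mathbb P_g,\mathbb P_0)=\frac18\sum_{t=1}^T\mathbb E_g\Big[\big(e^{g(S_t)-g(S_{t-1})}-1\big)^2|F_{t-1}^*|^2\Big]\le C\sum_{t=1}^T\mathbb E\big(g(S_t)-g(S_{t-1})\big)^2 .\tag{20}$$

*Step 1: hypotheses.* Fix a smooth $\psi$ with values in $[0,1]$ that is supported on $[1/2,1]$ and equals one on $[5/8,7/8]$. For an integer $q\ge32$ and $\omega\in\{0,1\}^q$, let
$$g_\omega(s)=\theta\sum_{i=1}^q\omega_i\,\psi(qs-i+1).$$
We use two standard facts (Tsybakov, 2009, Chapter 2). By the Varshamov–Gilbert lemma, there is a set $\mathcal O\subset\{0,1\}^q$ of at least $2^{q/8}$ vectors, any two of which differ in at least $q/8$ places. By Fano's inequality, every rule for selecting $\omega\in\mathcal O$ has maximal error probability at least
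$$1-\frac{\max_\omega\mathrm{KL}(\mathbb P_{g_\omega},\mathbb P_0)+\log2}{\log\#\mathcal O}.$$
This is at least $1/2$ if all the divergences are at most $q/50$.

For a small constant $c'$, we make three choices.

- (i) $q=\lceil1/h\rceil$ and $\theta=c'h^\beta$. Then (20) is at most $CT\theta^2\le Cc'^2q$.
- (ii) $q=32$ and $\theta=c'\min(1,\varepsilon)$. By Assumption 2.3, (20) is at most $C\theta^2T\delta^2\le Cc'^2$.
- (iii) For $S_t=t/T$, $q=32$ and $\theta=c'$. Then (20) is at most $Cc'^2/T$.

In each case, for small $c'$, the functions $g_\omega$ have Hölder norm at most one and the divergences are at most $q/50$.

*Step 2: separation up to a rotation.* Call the $2q$ intervals $[(i-1)/q,(i-\frac12)/q]$ and $[(i-\frac38)/q,(i-\frac18)/q]$ plateaus. On them $g_\omega$ equals $0$ and $\theta\omega_i$, respectively. Let $\mathcal E$ be the event that $T^{-1}\sum_{t\le T}|F_t^*|^2\le C$ and, for every plateau $A$,
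$$\frac1T\sum_{t\in\mathcal T:\,S_t\in A}F_t^*F_t^{*\top}\succeq\frac cq\,I_r .$$

In parts 2 and 3 of the theorem, $\mathbb P_g(\mathcal E)\to1$ uniformly in $g$. To see this, note that every plateau contains $n_A\ge cT/q$ of the states w.p.a.1. This is immediate for $S_t=t/T$. Otherwise it follows from Lemma 1, because a plateau contains at least $c\sqrt T/(q\delta)$ origin bins. Given $\mathcal S$, the sum over $A$ has mean at least $n_AI_r$, and its entries have variance $O(n_A)$. Chebyshev's inequality and a union bound give a failure probability $O(q^2/T)\to0$. The bound on $\sum_t|F_t^*|^2$ also follows from Chebyshev's inequality.

We now view the target under $g_\omega$ as a matrix $Y_\omega$ with $r$ columns in a Hilbert space. For the loadings, $Y_\omega=e^{g_\omega}\Lambda_0/\sqrt N$, with columns in $L^2([0,1];\mathbb R^N)$. For the factors, $Y_\omega$ has the rows $T^{-1/2}e^{-g_\omega(S_t)}F_t^{*\top}$, $t\in\mathcal T$, and we work on $\mathcal E$. In both cases $Y_\omega$ is a function of the enlarged data, and its singular values lie in $[c,C]$.

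Let $P_\omega$ be the projection on the span of $Y_\omega$. Let $P$ be the projection on the span of the $r$ columns of the estimate. The loss against $Y_\omega$ is $|(\mathrm{Id}-P)Y_\omega|$.

Take distinct $\omega,\omega'\in\mathcal O$ and any $H$. At an index where they differ, the two plateaus contribute at least
$$\frac cq\big(|H-I_r|^2+|H-e^{\pm\theta}I_r|^2\big)\ge\frac{c\,\theta^2}q$$
to $|Y_\omega H-Y_{\omega'}|^2$. Summing over these indices gives $|(\mathrm{Id}-P_\omega)Y_{\omega'}|\ge c\theta$.

Suppose the losses against both $Y_\omega$ and $Y_{\omega'}$ are at most $x$. Since $P$ has rank at most $r$,
$$|P-P_\omega|^2\le2\big(r-\operatorname{tr}(PP_\omega)\big)=2|(\mathrm{Id}-P)P_\omega|^2\le Cx^2 .$$
It follows that $|(\mathrm{Id}-P_\omega)Y_{\omega'}|\le Cx$, and hence $x\ge c''\theta$ for a constant $c''>0$.

The rule that selects the $\omega$ with the smallest loss is therefore correct whenever the true loss is below $c''\theta$ and, for the factors, $\mathcal E$ occurs. By Step 1, for some $\omega$ the loss is at least $c''\theta$ with probability at least $1/2-o(1)$. Choices (i) and (ii) prove part 1 and give the term $\rho$ in part 2. Choice (iii) proves part 3.

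*Step 3: the term $N^{-1/2}$.* Take $g=0$ and return to the original data. The prior precision matrix of $(F_0,\dots,F_T)$ has operator norm at most $9/4$, and the panel adds $N$ times the identity. Given the data, the factors are therefore distributed as a Gaussian vector plus independent Gaussian noise with covariance $(N+3)^{-1}$ times the identity.

The projection $P$ is determined by the data and has rank at most $r$. A noncentral chi-squared variable stochastically dominates the central one. Hence $T\mathcal L_F^2$ conditionally dominates $\chi^2_{r(\#\mathcal T-r)}/(N+3)$. By Lemma 1, $\#\mathcal T\ge cT$ w.p.a.1. Thus $\mathcal L_F\ge cN^{-1/2}$ w.p.a.1. The largest of $h^\beta$, $\varepsilon$ and $N^{-1/2}$ is at least one third of their sum, which completes the proof of part 2. ∎
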